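# A short analysis of accelerated federated dual coordinate descent

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the convergence theorem for the accelerated federated dual coordinate descent method of Fan, Fang and Friedlander [*arXiv:2201.11183*, 2022]. Once the momentum update is regrouped, the accelerated rate follows by adding two elementary inequalities. A scalar induction then gives both primal bounds of the theorem with exactly the stated constants. The dual bound of the theorem is false as printed. We give a counterexample and prove the bound with the same rate and a leading factor below two. The same framework also gives short proofs for the basic and inexact methods.

## 1 Introduction

In federated learning, many clients fit one model through a central server while their data remain on their own devices (McMahan et al., 2017). If client $i$ has the loss $f_i$, the task is

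$$\min_{w\in\mathbb R^d}\ \sum_{i=1}^N f_i(w). \tag{P}$$

Communication is expensive, and only $\tau$ of the $N$ clients can be reached in a given round.

Fan, Fang and Friedlander (2022) meet these restrictions by running block coordinate descent on the dual of (P). They call the method federated dual coordinate descent (FedDCD). Their strongest guarantee is Theorem 6.1, which we treat as their main theorem. It says that for $\alpha$-strongly convex and $\beta$-smooth losses, accelerated FedDCD reaches accuracy $\epsilon$ in $O\big(\frac{N-1}{\tau-1}\sqrt{\beta/\alpha}\,\log\frac1\epsilon\big)$ rounds.

This paper makes three contributions.

1. We prove the accelerated rate by adding two inequalities, one from convexity and one from Cauchy–Schwarz. The proof uses no three-point property, proximal subproblem or auxiliary full-gradient iterate.
2. We settle all three inequalities of the theorem. The two primal bounds hold exactly as printed. The dual bound needs a constant factor, and the best such factor lies between $4/e$ and $2$.
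3. As by-products, we reprove the rate of basic FedDCD, and we correct and improve the rate of inexact FedDCD.

## 2 Related work

Accelerated random coordinate descent is due to Nesterov (2012); see also Lee and Sidford (2013). Necoara et al. (2017) analyzed coordinate descent under a sum constraint, and the sampling identity in our Lemma B.1 is theirs. Necoara and Takáč (2018) obtained acceleration under general linear constraints.

The closest analysis is that of Lu et al. (2018, Theorem 3.1), which Fan et al. adapt. We use their Lyapunov function with a slightly smaller weight. Another short route is linear coupling (Allen-Zhu and Orecchia, 2017; Allen-Zhu et al., 2016; Hanzely and Richtárik, 2019). From it we take the idea that the decrease in the gradient step pays for the second moment of the momentum step. Omiya et al. (2026, Theorem 4.3) treat general random subspaces, with a different recursion and a leading factor of two.

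Convexity of the squared norm is a standard tool in these proofs (Nesterov, 2012; Wright, 2015), where it is applied to the deterministic part of the momentum update. We apply it to the whole update. Lemma B.2 is an approximate-symmetry bound for Bregman distances, of the kind studied by Kindermann (2018), and we claim no novelty for it. Tracking the error of warm-started dual gradients goes back to Liu et al. (2021).

## 3 Problem formulation

With $f_i^*$ denoting the convex conjugate of $f_i$, the dual of (P) is

$$\min_{y\in\mathcal C}\ G(y):=\sum_{i=1}^N f_i^*(y_i),\qquad \mathcal C:=\Big\{y\in(\mathbb R^d)^N:\ \sum_{i=1}^N y_i=0\Big\}. \tag{D}$$

### 3.1 Assumptions and notations

The first two assumptions are in force throughout.

**Assumption 3.1** (Strong convexity and smoothness). Every $f_i$ is $\alpha$-strongly convex and $\beta$-smooth, with $0<\alpha\le\beta$.

**Assumption 3.2** (Random participation). The sets of participating clients are drawn independently and uniformly from the $\tau$-element subsets of $[N]=\{1,\dots,N\}$, with $2\le\tau\le N$.

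**Assumption 3.3** (Data heterogeneity). The solution $w^*$ of (P) satisfies $\|\nabla f_i(w^*)\|\le\zeta$ for all $i$.

We quote only two textbook facts.

- Under Assumption 3.1, $f_i^*$ is $(1/\beta)$-strongly convex and $(1/\alpha)$-smooth, and $\nabla f_i^*=(\nabla f_i)^{-1}$ (Beck, 2017, Theorems 4.20 and 5.26).
- A convex $L$-smooth function $\phi$ has an $L$-Lipschitz gradient, and $\|\nabla\phi(x)-\nabla\phi(x')\|^2\le 2L\,[\phi(x)-\phi(x')-\langle\nabla\phi(x'),x-x'\rangle]$ (Nesterov, 2004, Theorem 2.1.5).

Put $y_i^*=\nabla f_i(w^*)$. Then $y^*\in\mathcal C$, and $\nabla G(y^*)=(w^*,\dots,w^*)$ is orthogonal to $\mathcal C$, so $y^*$ solves (D). Write $\Delta(y)=G(y)-G(y^*)$. The second fact gives

$$\sum_{i=1}^N\|\nabla f_i^*(y_i)-w^*\|^2\le\frac2\alpha\,\Delta(y)\qquad(y\in\mathcal C). \tag{1}$$

When the clients in $I$ upload vectors $x_i$, the server subtracts their mean:

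$$(P_Ix)_i=\frac1{|I|}\sum_{j\in I}(x_i-x_j)\quad(i\in I),\qquad (P_Ix)_i=0\quad(i\notin I). \tag{2}$$

Thus $P_I$ is the orthogonal projection onto the vectors of $\mathcal C$ supported on $I$. The theorems of Fan et al. use the scaling matrix $\Lambda=\alpha^{-1}\mathbb I$, for which their adjusted direction is $\alpha P_Ix$. Finally, set

$$r=\frac{\tau-1}{N-1},\qquad q=\sqrt{\alpha/\beta}.$$

## 4 Exact and inexact federated dual coordinate descent

FedDCD starts from $y^{(0)}=0$ and iterates

$$y^{(t+1)}=y^{(t)}-\eta\,\alpha P_{I_t}\big(w_1^{(t)},\dots,w_N^{(t)}\big), \tag{3}$$

where $I_t$ is the set of participants and $w_i^{(t)}=\nabla f_i^*(y_i^{(t)})$ is the local model of client $i$. Every method in this paper outputs $w^{(T)}=w_i^{(T)}$ for an independent, uniformly random $i\in[N]$.

**Theorem 4.1** (Rate of FedDCD; Necoara et al., 2017; Fan et al., 2022, Theorem 4.1). *With $\eta=1$,*

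$$\mathbb E\,\Delta(y^{(T)})\le(1-rq^2)^T\Delta(0),\qquad \mathbb E\|w^{(T)}-w^*\|^2\le\frac{(1-rq^2)^T}{N\alpha^2}\|y^*\|^2.$$

In the inexact method, an absent client keeps its previous model. A participating client calls a local solver, whose randomness is independent of the sampling. Conditionally on the past, the solver guarantees

$$\mathbb E\|w_i^{(t)}-\nabla f_i^*(y_i^{(t)})\|^2\le\delta\,\|w_i^{(t-1)}-\nabla f_i^*(y_i^{(t)})\|^2.$$

**Theorem 4.2** (Rate of inexact FedDCD). *Let $\eta=1/4$, $\delta\le1/4$ and $D_0=\sum_i\|w_i^{(-1)}-\nabla f_i^*(0)\|^2$. Then*

$$\begin{aligned}
\mathbb E\,\Delta(y^{(T)})&\le\Big(1-\frac{rq^2}4\Big)^T\Big(\Delta(0)+\frac\alpha8D_0\Big),\\
\mathbb E\|w^{(T)}-w^*\|^2&\le\frac5N\Big(1-\frac{rq^2}4\Big)^T\Big(\frac{\|y^*\|^2}{\alpha^2}+\frac{D_0}4\Big).
\end{aligned}$$

Theorem 5.2 of Fan et al. has the slower rate $1-rq^2/32$ and no $D_0$ term. Some such term is necessary. Take $N=2$, $f_1=f_2=\frac12(w-1)^2$ and $w_i^{(-1)}=0$. Then $\Delta(0)=0$, but the admissible solver outputs $1$ and $1-\sqrt\delta$ give $\Delta(y^{(1)})>0$.

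## 5 Accelerated federated dual coordinate descent

Define

$$a=\frac{rq}{1+rq},\qquad b=ar^2q^2,\qquad \rho=1-a=1-\frac{\sqrt{\alpha/\beta}}{\frac{N-1}{\tau-1}+\sqrt{\alpha/\beta}}.$$

Algorithm 2 of Fan et al. starts from $y^{(0)}=z^{(0)}=0$. Each iteration draws two sets of clients, $I_t$ and $J_t$, and computes

$$\begin{aligned}
v^{(t)}&=\rho\,y^{(t)}+a\,z^{(t)},\\
y^{(t+1)}&=v^{(t)}-\alpha P_{I_t}\nabla G(v^{(t)}),\\
z^{(t+1)}&=\frac{a^2z^{(t)}+b\,v^{(t)}-ar\,\alpha P_{J_t}\nabla G(v^{(t)})}{a^2+b}.
\end{aligned}\tag{4}$$

Their pseudocode defines the local models as $w_i^{(t)}=\nabla f_i^*(v_i^{(t)})$, whereas their proof uses $w_i^{(t)}=\nabla f_i^*(y_i^{(t)})$. We cover both definitions.

**Theorem 5.1** (Rate of accelerated FedDCD). *For every $T\ge0$,*

$$\mathbb E\,\Delta(y^{(T)})\le\rho^T\Big(\Delta(0)+\frac{\rho}{2\beta}\|y^*\|^2\Big)\le(1+\rho)\,\rho^T\Delta(0). \tag{5}$$

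*With either definition of the local models,*

$$\mathbb E\|w^{(T)}-w^*\|^2\le\frac{\rho^T}{N\alpha^2}\|y^*\|^2, \tag{6}$$

*and under Assumption 3.3,*

$$\mathbb E\|w^{(T)}-w^*\|^2\le\frac{\rho^T}{\alpha^2}\zeta^2. \tag{7}$$

Inequalities (6) and (7) are exactly those stated by Fan et al., and they imply the round complexity quoted in Section 1. In place of (5), Fan et al. state $\mathbb E\,\Delta(y^{(T)})\le\rho^T\Delta(0)$. That inequality is false.

**Proposition 5.2** (A leading factor is necessary). *There is a quadratic instance with $\Delta(y^{(1)})=\frac{256}{243}\,\rho\,\Delta(0)>0$. Moreover, if $\mathbb E\,\Delta(y^{(T)})\le C\rho^T\Delta(0)$ for all instances and all $T$, then $C\ge4/e$.*

### 5.1 Comparison with earlier proofs

The Lyapunov recursion in Appendix D of Fan et al. yields the bound $\rho^T\big(\Delta(0)+\frac{\rho+a^2}{2\beta}\|y^*\|^2\big)$, and their last step drops the second summand. So (5) is slightly stronger than what their argument establishes. They deduce (6) and (7) from the false inequality. Restoring the dropped term would enlarge the constants in both.

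To reach their recursion, Fan et al. follow Lu et al. They introduce a full-gradient iterate that the method never computes, apply a three-point property to it, and use three further lemmas to return to the actual iterates. Hanzely and Richtárik instead express the momentum step as a proximal subproblem and prove a separate lemma about its minimizer.

Here one application of Cauchy–Schwarz, inequality (11), replaces these devices. The point is to group the sampled gradient with $z^{(t)}$ before taking norms, so that all unwanted terms cancel. This is Step 1 in Appendix C, and it already proves the rate. Step 2 supplies the exact constant in (6), which the Lyapunov bound alone does not give.

## 6 Conclusion and future directions

The rates of all three FedDCD variants follow from the identity $\mathbb E P_I=rP_{[N]}$ and the quadratic bounds on the dual objective. We have not determined the best leading factor in (5), which lies in $[4/e,2]$. We also have not treated acceleration with inexact solvers, or the separate complexity lower bound of Fan et al.

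## A Structure of the appendix

Appendix B normalizes the problem and proves two short lemmas. Appendix C proves Theorem 5.1. Appendix D proves the remaining statements and is not needed for the main theorem.

## B Preliminaries and lemmas

We move $y^*$ to the origin and work inside $\mathcal C$. For $x\in\mathcal C$, define

$$h(x)=2\alpha\,\Delta(y^*+x),\qquad g(x)=\alpha P_{[N]}\nabla G(y^*+x).$$

Strong convexity and smoothness of $G$ become

$$q^2\|s\|^2\le h(x+s)-h(x)-2\langle g(x),s\rangle\le\|s\|^2\qquad(x,s\in\mathcal C). \tag{8}$$

Since $h(0)=0$ and $g(0)=0$, this includes $q^2\|x\|^2\le h(x)\le\|x\|^2$. Since $P_IP_{[N]}=P_I$, the direction $\alpha P_I\nabla G(y^*+x)$ equals $P_Ig(x)$.

A bar denotes a shifted iterate, as in $\bar y^{(t)}=y^{(t)}-y^*$. All shifted iterates lie in $\mathcal C$.

**Lemma B.1** (One sampled step). *If $I$ is a uniform $\tau$-element subset of $[N]$, then $\mathbb E P_I=rP_{[N]}$. Consequently, for fixed $x,s\in\mathcal C$ and $g=g(x)$,*

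$$\mathbb E\|s-P_Ig\|^2=\|s\|^2-2r\langle g,s\rangle+r\|g\|^2, \tag{9}$$

$$\mathbb E\,h(x+s-P_Ig)\le h(x)-r\|g\|^2+2(1-r)\langle g,s\rangle+\|s\|^2. \tag{10}$$

*Proof.* Two distinct indices both lie in $I$ with probability $r\tau/N$. By (2), for every $u\in(\mathbb R^d)^N$,

$$\mathbb E(P_Iu)_i=\frac rN\sum_{j=1}^N(u_i-u_j)=r(P_{[N]}u)_i.$$

For (9), expand the square and use $\|P_Ig\|^2=\langle g,P_Ig\rangle$. For (10), apply the upper bound in (8) to the increment $s-P_Ig$ and use (9). ∎

**Lemma B.2** (Growth along rays). *For $x\in\mathcal C$, we have $(1+q)\,h(x)\le2\langle g(x),x\rangle$.*

*Proof.* Let $s=x/(1+q)$, so that $x-s=qs$. By (8),

$$h(x)-2\langle g(x),s\rangle+q^2\|s\|^2\le h(qs)\le q^2\|s\|^2.\qquad∎$$

## C Accelerated randomized block coordinate descent

*Proof of Theorem 5.1.* Let

$$k=\rho q^2,\qquad \Phi_t=h(\bar y^{(t)})+k\|\bar z^{(t)}\|^2.$$

Fix $t$, and let $\mathbb E_t$ denote expectation conditional on the past. Write $y,z,v$ for the shifted iterates at time $t$, and $y_+,z_+,v_+$ for those at time $t+1$. Put $g=g(v)$ and

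$$m=h(v)-r\|g\|^2.$$

By (10) with $s=0$, we have $0\le\mathbb E_t\,h(y_+)\le m$. We will use the identities $\rho+a=1$ and $a=\rho rq$.

**Step 1: the rate.** After cancelling $r^2q^2$, the last line of (4) reads

$$(\rho^2+a)\,qz_+=\rho\,(\rho qz-P_{J_t}g)+a\,qv.$$

Cauchy–Schwarz with the coefficients $(\rho,\sqrt a)$ gives

$$(\rho^2+a)\,q^2\|z_+\|^2\le\|\rho qz-P_{J_t}g\|^2+aq^2\|v\|^2.$$

Since $\rho^2+a\ge\rho(\rho+a)=\rho$, identity (9) yields

$$k\,\mathbb E_t\|z_+\|^2\le\rho k\|z\|^2-2a\langle g,z\rangle+r\|g\|^2+aq^2\|v\|^2. \tag{11}$$

Next, (8) gives $h(v)\le h(y)+2\langle g,v-y\rangle$ and $h(v)\le2\langle g,v\rangle-q^2\|v\|^2$. Average these with weights $\rho$ and $a$, and use $v-\rho y=az$:

$$m\le\rho\,h(y)+2a\langle g,z\rangle-r\|g\|^2-aq^2\|v\|^2. \tag{12}$$

When (11) and (12) are added, the last three terms cancel:

$$\mathbb E_t\,\Phi_{t+1}\le m+k\,\mathbb E_t\|z_+\|^2\le\rho\,\Phi_t. \tag{13}$$

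Hence $\mathbb E\,\Phi_T\le\rho^T\Phi_0=\rho^T\big(h(-y^*)+k\|y^*\|^2\big)$. Dividing by $2\alpha$ and using $q^2\|y^*\|^2\le h(-y^*)$ proves (5).

**Step 2: the constant.** Note that $1+rk=\rho+a(1+q)$ and $v+rqv=y+rqz$. By Lemma B.2 and convexity,

$$(1+rk)\,h(v)\le\rho\,\big[h(v)+2\langle g,rqv\rangle\big]\le\rho\,h(y+rqz). \tag{14}$$

We bound the right-hand side at time $t+1$. Given the past, $z_+$ is independent of $I_t$, so (10) applies with $s=rqz_+$. Using $2\langle g,qz_+\rangle\le\|g\|^2+q^2\|z_+\|^2$, we obtain

$$\begin{aligned}
\mathbb E_t\,h(y_++rqz_+)&\le m+r(1-r)\|g\|^2+rq^2\,\mathbb E_t\|z_+\|^2\\
&=(1-r)\,h(v)+r\big(m+q^2\,\mathbb E_t\|z_+\|^2\big)\\
&\le(1-r)\,h(v)+r\,\Phi_t.
\end{aligned}$$

The last line follows from (13) divided by $\rho$, because $0\le m\le m/\rho$. Therefore $X_t=\mathbb E\,h(\bar v^{(t)})$ satisfies

$$(1+rk)\,X_{t+1}\le\rho\,\big[(1-r)X_t+r\,\mathbb E\,\Phi_t\big]. \tag{15}$$

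We have $X_0\le\|y^*\|^2$, and Step 1 gives $\mathbb E\,\Phi_t\le(1+k)\rho^t\|y^*\|^2$. Since $(1-r)+r(1+k)=1+rk$, induction gives $X_t\le\rho^t\|y^*\|^2$. By (1),

$$\mathbb E\|w^{(T)}-w^*\|^2\le\frac{X_T}{N\alpha^2}\le\frac{\rho^T}{N\alpha^2}\|y^*\|^2.$$

This is (6) for the local models of the pseudocode. Inequality (7) follows from $\|y^*\|^2\le N\zeta^2$.

**The other definition of the local models.** Since $rqv=(y-v)+rqz$, convexity bounds the middle expression in (14) by $\rho h(y)+2a\langle g,z\rangle$. Hence

$$\begin{aligned}
(1+rk)\,m&\le\rho\,h(y)+2a\langle g,z\rangle-r\|g\|^2\\
&\le\rho\,h(y)+\frac{a^2}r\|z\|^2=\rho\,\big[(1-r)h(y)+r\,\Phi_t\big].
\end{aligned}$$

So $X_t=\mathbb E\,h(\bar y^{(t)})$ also satisfies (15), and the same induction applies. ∎

## D Derivation of the remaining results

**Proof of Proposition 5.2.** Let $N=\tau=d=2$, $\alpha=1$ and $\beta=q^{-2}$ with $0<q<1$. Take

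$$f_1(s_1,s_2)=\tfrac12s_1^2+\tfrac\beta2s_2^2+s_2,\qquad f_2(s_1,s_2)=\tfrac12s_1^2+\tfrac\beta2s_2^2-s_2.$$

Then $r=1$, $\rho=1/(1+q)$ and $y^*=((0,1),(0,-1))$. On the line spanned by $y^*$ we have $h(x)=q^2\|x\|^2$ and $g(x)=q^2x$. The shifted iterates stay on this line, where (4) becomes

$$y_+=(1-q)(y+qz),\qquad z_+=\frac z{1+q+q^2}.$$

Write $\bar y^{(t)}=-c_ty^*$. Since $1/(1+q+q^2)\ge1-q$, induction gives $c_t\ge(1+qt)(1-q)^t$, with equality at $t=1$. Thus

$$\frac{\Delta(y^{(T)})}{\rho^T\Delta(0)}\ge(1+qT)^2(1-q)^{2T}(1+q)^T.$$

For $T=1$ and $q=1/3$, both sides equal $256/243$. For $q=1/T$ and $T\to\infty$, the right-hand side tends to $4/e$. ∎

**Proof of Theorem 4.1.** By (8),

$$h(x)\le2\langle g(x),x\rangle-q^2\|x\|^2\le\|g(x)\|^2/q^2. \tag{16}$$

So (10) with $s=0$ gives $\mathbb E_t\,h(\bar y^{(t+1)})\le(1-rq^2)\,h(\bar y^{(t)})$, which proves the dual bound. The primal bound follows from (1) and $h(-y^*)\le\|y^*\|^2$. ∎

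**Proof of Theorem 4.2.** Fix $t$, and write $y=\bar y^{(t)}$ and $g=g(y)$. Define the warm-start error and the Lyapunov function by

$$e_i=\alpha\big(w_i^{(t-1)}-\nabla f_i^*(y_i^{(t)})\big),\qquad L_t=h(y)+\tfrac14\|e\|^2.$$

For every $i\in[N]$, let $\xi_i$ be $\alpha$ times the error that the solver of client $i$ would make if called in round $t$. Given the past, $\xi$ is independent of $I=I_t$, and $\mathbb E_t\|\xi_i\|^2\le\frac14\|e_i\|^2$.

The step in (3) is $s=-\frac14P_I(g+\xi)$. By (8),

$$h(y_+)\le h(y)+2\langle g,s\rangle+\|s\|^2=h(y)-\tfrac14\|P_Ig\|^2+\tfrac14\|P_I\xi\|^2-3\|s\|^2.$$

Lemma B.1 and (16) then give

$$\mathbb E_t\,h(y_+)\le\Big(1-\frac{rq^2}4\Big)h(y)+\frac r{16}\|e\|^2-3\,\mathbb E_t\|s\|^2. \tag{17}$$

For $i\notin I$, the error $e_i$ does not change. For $i\in I$, the new error has squared norm at most $2\|\xi_i\|^2+2\|s_i\|^2$, because $\alpha\nabla f_i^*$ is $1$-Lipschitz. Each client participates with probability $\tau/N\ge r$, so

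$$\mathbb E_t\|e_+\|^2\le\Big(1-\frac r2\Big)\|e\|^2+2\,\mathbb E_t\|s\|^2. \tag{18}$$

Adding one quarter of (18) to (17) gives $\mathbb E_tL_{t+1}\le(1-rq^2/4)L_t$. Since $L_0=2\alpha\Delta(0)+\alpha^2D_0/4$, the dual bound follows.

For the primal bound, take $t=T$. The solver calls in round $T$ do not increase the expected squared local error. Hence (1) and the inequality $\|u+u'\|^2\le5\|u\|^2+\frac54\|u'\|^2$ give

$$N\alpha^2\,\mathbb E\|w^{(T)}-w^*\|^2\le\mathbb E\Big[5h(y)+\tfrac54\|e\|^2\Big]=5\,\mathbb E L_T.$$

The claim follows from $L_0\le\|y^*\|^2+\alpha^2D_0/4$. ∎
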